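# On the degrees of freedom of the non-parametric likelihood ratio test at a finite Gaussian mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian location mixtures with identity covariance in a fixed dimension $d$, with mixing distributions on a compact set with non-empty interior. Zhang and Volgushev showed that twice the non-parametric log-likelihood ratio converges in distribution when the null has finitely many atoms. We determine how large this limit can be. As the number $J$ of atoms grows, the supremum of its mean over all nulls is $(2^d+o(1))J$. The infimum over nulls with interior atoms is $(d+1+o(1))J$, which is the parameter count of a $J$-component mixture to first order. The same statements hold for every fixed quantile. Counting parameters is therefore correct to first order at all interior nulls only when $d=1$. The lower bound comes from nulls supported on Gaussian cubature nodes. The matching upper bound needs no condition on the weights or the separation of the atoms.

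## 1 Introduction

In a regular parametric model, twice the log-likelihood ratio has a chi-square limit whose mean is the number of parameters. In an irregular model, the mean of the limit is a natural substitute for that number. We study this quantity for the likelihood ratio test (LRT) in non-parametric mixtures.

Let $\phi$ be the standard normal density on $\mathbb R^d$, let $p_\theta=\phi(\cdot-\theta)$, and let $\mathcal G$ be the set of probability distributions on $\Theta\subset\mathbb R^d$. For a finite signed measure $\sigma$, put $f_\sigma=\int p_\theta\,d\sigma(\theta)$. Given an i.i.d. sample $X_1,\dots,X_n$ from $f_{g_0}$, define
$$
L_n(\mathcal G,g_0)=\sup_{g\in\mathcal G}\ell_n(f_g)-\ell_n(f_{g_0}),\qquad \ell_n(f)=\sum_{i=1}^n\log f(X_i).
$$

Hartigan (1985) found that this statistic diverges for $\Theta=\mathbb R$ and a point mass null. Azaïs et al. (2009) obtained a limit at such a null when $\Theta$ is a compact interval. Zhang and Volgushev (2025) proved that, for bounded $\Theta$, a limit exists exactly when $g_0$ has finitely many atoms. They interpret this as effectively finite-dimensional behavior. With $J$ atoms, their proof controls all moments by those of order at most $2J$, and there are $\binom{2J+d}{d}-1$ of these.

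This leaves open how many degrees of freedom are actually present. Saha and Guntuboyina (2020) bound the squared Hellinger risk of the non-parametric maximum likelihood estimator (NPMLE) by $J/n$ times a power of $\log n$, which gives no bound on the limit. Zhang and Volgushev (2026) remove the logarithm for compact $\Theta$, with a constant whose dependence on $J$ is implicit. Han et al. (2026) show that the NPMLE on a cube fits $O_{\mathbb P}(1)$ atoms at each fixed finite null. The local entropy bounds of Gassiat and van Handel (2014) concern fitted models with finitely many components.

One might expect about $(d+1)J$ degrees of freedom, since each atom has a weight and $d$ coordinates. We prove that the worst case is instead $2^dJ$, to first order in $J$. The count of order $J^d$ above can thus be reduced to a linear one, but for $d\ge2$ it cannot be reduced to the parameter count. The reason is that $J$ well-placed atoms can share about $2^dJ$ moments with a continuous distribution, and they then inherit that many of its perturbations.

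## 2 Main results

We write $\mathbb N=\{0,1,\dots\}$. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ the maximum norm. For multi-indices, $|j|=\sum_i j_i$. We work under the following assumption.

**(GM)** The dimension $d\ge1$ is fixed, and $\Theta\subset\mathbb R^d$ is compact with non-empty interior. The number $M\ge1$ is an upper bound for its diameter.

Let $\mathcal G_J$ consist of the distributions on $\Theta$ supported on exactly $J$ points, and let $\mathcal G_J^\circ$ consist of those whose atoms are all interior points. Fix $g_0\in\mathcal G_J$ and write $f_0=f_{g_0}$. The directions in which the null can be perturbed form the convex cone
$$
\mathcal C=\big\{\lambda(f_g-f_0)/\sqrt{f_0}:\lambda\ge0,\ g\in\mathcal G\big\}\subset L_2(\mathbb R^d).
$$
Let $Z$ be the centered Gaussian process on $L_2(\mathbb R^d)$ with $\mathbb E Z(u)Z(v)=\langle u,v\rangle$. In this notation, Theorem 2.3 of Zhang and Volgushev (2025) states that
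$$
2L_n(\mathcal G,g_0)\xrightarrow{\ \mathcal D\ }\Lambda(g_0):=\Big(\sup_{v\in\mathcal C,\ \|v\|\le1}Z(v)\Big)^2 .
$$
We call $D(g_0)=\mathbb E\Lambda(g_0)$ the *degrees of freedom* at $g_0$. It is the statistical dimension of $\mathcal C$ in the sense of Amelunxen et al. (2014).

**Theorem 2.1.** *Assume (GM). As $J\to\infty$:*

1. *$\sup_{g_0\in\mathcal G_J}D(g_0)=(2^d+o(1))J$, and the same holds for the supremum over $\mathcal G_J^\circ$.*
2. *$\inf_{g_0\in\mathcal G_J^\circ}D(g_0)=(d+1+o(1))J$.*

The theorem also describes critical values and the limiting loss of the NPMLE. Write $\chi^2(f,f_0)=\int(f-f_0)^2/f_0$.

**Corollary 2.1.** *Assume (GM).*

1. *For fixed $\alpha\in(0,1)$, Theorem 2.1 remains true with $D(g_0)$ replaced by the $(1-\alpha)$-quantile of $\Lambda(g_0)$. There are nulls $g_J\in\mathcal G_J^\circ$ such that, for every $c<2^d$,*
$$\lim_{J\to\infty}\liminf_{n\to\infty}\mathbb P_{g_J}\big(2L_n(\mathcal G,g_J)>cJ\big)=1.$$
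2. *If $g_0\in\mathcal G_J$ and $\hat g$ maximizes the likelihood over $\mathcal G$, then $n\chi^2(f_{\hat g},f_0)$ converges in distribution to $\Lambda(g_0)$.*

For $d\ge2$, a test calibrated by $\chi^2((d+1)J-1)$ therefore rejects some true nulls with probability tending to one in this iterated limit.

Part 1 of Theorem 2.1 combines the lower bound in Section 2.1 with the upper bound in Section 2.2. Part 2 follows from the next statement.

**Proposition 2.1.** *Assume (GM). Every $g_0\in\mathcal G_J^\circ$ satisfies $D(g_0)\ge(d+1)J-1$. If $J\ge2$ and the atoms of $g_0\in\mathcal G_J$ lie on a line, then $D(g_0)\le(d+1+C/\log J)J$, where $C$ depends only on $d$ and $M$.*

### 2.1 Nulls with $2^d$ degrees of freedom per atom

Let $\mathbf e(x)\in\mathbb R^d$ be the vector of elementary symmetric polynomials of degrees $1,\dots,d$ in $x\in\mathbb R^d$. Take a closed ball in the interior of $\Theta$, with center $\theta_*$ and radius $0<h\le1$. The map
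$$\Phi(x)=\theta_*+2^{-d}h\,\mathbf e(x)$$
sends $[-1,1]^d$ into this ball. Let $\mathcal N_{m,h}$ be the image of all $x$ whose coordinates are zeros of the Legendre polynomial of degree $m$. Two vectors have the same image exactly when they differ by a permutation, so $\mathcal N_{m,h}$ has
$$J_m=\binom{m-1+d}{d}$$
points. These are the nodes of a Gaussian cubature formula of Berens et al. (1995).

**Theorem 2.2.** *Assume (GM). Let $g_0\in\mathcal G$ be finitely supported, with atoms that include $\mathcal N_{m,h}$ and arbitrary positive weights. Then*
$$
D(g_0)\ge\Big(2^d-\frac{C}{\log m}\Big)J_m\quad(m\ge2),\qquad D(g_0)\ge\binom{2m-1+d}{d}-1-C_mh\quad(m\ge1).
$$
*Here $C$ depends only on $d,M$, and $C_m$ only on $d,M,m$.*

The first bound holds with $h$ fixed, so the atoms need not collapse to a point. The second shows that the excess is present for moderate $J$. For $d=10$ and $m=3$, a null with $66$ atoms has $725$ parameters, but more than $3000$ degrees of freedom when $h$ is small.

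The proof uses the multiplicative polynomial perturbations with which Zhang and Volgushev (2025) proved divergence at infinitely supported nulls. Moment matching, a standard device in this area (Wu and Yang, 2020), transfers them to the finite null.

### 2.2 An upper bound for every finite null

**Theorem 2.3.** *Assume (GM). For every $\eta>0$ there is a constant $C$, depending only on $\eta,d,M$, such that for all $J\ge1$ and $g_0\in\mathcal G_J$,*
$$
\sqrt{D(g_0)}\le\sqrt{(2^d+\eta)J}+C\,J^{d/(2d+2)}\log^{d/2}(J+1).
$$

The following algebraic picture motivates the proof. Let $I$ be the ideal of polynomials vanishing at the atoms. Positivity of $g$ constrains the integrals of elements of $I^2$ against $g-g_0$, so the free directions correspond to the quotient by $I^2$. For distinct atoms this quotient has dimension $(d+1)J$. However, that count misses directions that are almost free.

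A more robust count uses leading monomials. If $z^\beta$ is a leading monomial of $I$, then $z^{2\beta+e}$ is a leading monomial of $I^2$ for each $e\in\{0,1\}^d$. Hence at most $2^dJ$ monomials are missing from the leading monomials of $I^2$. We need a version of this count that also includes small singular values.

### 2.3 A general bound for products of subspaces

For $\tau>0$, let $\mathcal H_\tau$ be the Fock space of entire functions on $\mathbb C^d$ with
$$\|F\|^2=(\tau/\pi)^d\int|F(z)|^2e^{-\tau|z|^2}dz<\infty.$$
Its reproducing kernel is $e^{\tau z\cdot\bar w}$ (Bargmann, 1961). When $2t+s=1$, pointwise multiplication defines a contraction
$$\mu:\mathcal H_t\otimes\mathcal H_t\otimes\mathcal H_s\to\mathcal H_1 .$$
Its adjoint $\mu^*$ is the isometry that sends the kernel function at $w$ to the tensor product of the three kernel functions at $w$. We write $P_U$ for the orthogonal projection onto a closed subspace $U$.

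**Theorem 2.4.** *For every $\eta>0$ there are $s\in(0,1/2)$ and $\varepsilon>0$, depending only on $\eta$ and $d$, with the following property. Put $t=(1-s)/2$. Let $U\subset\mathcal H_t$ be a closed subspace of codimension $J$, and let $B\subset\mathcal H_1$ be a subspace on which*
$$\|(P_U\otimes P_U\otimes1)\mu^*v\|\le\varepsilon\|v\|.$$
*Then $\dim B\le(2^d+\eta)J$.*

The threshold $\varepsilon$ does not depend on $J$, and $U$ need not be an ideal. These two features allow us to treat the weight $f_0$ as a perturbation.

## 3 Conclusions and discussion

At an interior null with many atoms, the LRT has between $d+1$ and $2^d$ degrees of freedom per atom, and both ends are attained asymptotically. For $d\ge2$, the number of atoms therefore does not determine the critical value, even to first order.

Our results concern the limit law, so $n$ tends to infinity before $J$ does. The upper bound gives no explicit rate for the $o(1)$ term, and its proof does not cover Poisson mixtures. For $d\ge2$, we also do not know the number of degrees of freedom per atom when the atoms are drawn independently from a density.

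## 4 Supplement

### 4.1 Preliminaries

The problem is invariant under rigid motions, so we place the origin at the mean of $g_0$. Then $|\theta|\le M$ on $\Theta$, and Jensen's inequality gives $f_0\ge e^{-M^2/2}\phi$. The atoms of $g_0$ are denoted by $\vartheta_1,\dots,\vartheta_J$. In Sections 4.1–4.3, constants $C$ depend only on $d,M$ and may change from line to line.

Call a finite signed measure on $\Theta$ *admissible* if it has total mass zero and is non-negative off the atoms of $g_0$. These are exactly the measures $\lambda(g-g_0)$ with $\lambda\ge0$ and $g\in\mathcal G$. Put $\|f\|_0=\|f/\sqrt{f_0}\|$.

For a subset $T$ of a real Hilbert space, let $w(T)=\mathbb E\sup_{v\in T}Z(v)$, where $Z$ is the isonormal process of that space. Suprema are taken over countable dense subsets. The functional $w$ is subadditive under sums of sets. The image of the unit ball under an operator $A$ has $w\le\|A\|_{HS}$, the Hilbert–Schmidt norm. Let $\mathcal C_1=\{v\in\mathcal C:\|v\|\le1\}$. The Gaussian Poincaré and concentration inequalities give
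$$
w(\mathcal C_1)\le\sqrt{D(g_0)}\le w(\mathcal C_1)+1,\qquad \mathbb P\big(|\sqrt{\Lambda(g_0)}-w(\mathcal C_1)|>x\big)\le2e^{-x^2/2}.\tag{1}
$$

**Lemma 4.1.**

(i) *For $|\theta|\le M$ and $\alpha\in\mathbb N^d$, we have $\|\partial_\theta^\alpha p_\theta\|_0\le C^{|\alpha|+1}\sqrt{\alpha!}$.*

(ii) *For a real polynomial $q$ of degree at most $k$ and a finite signed measure $\sigma$ on $\Theta$,*
$$\Big|\int q\,d\sigma\Big|\le\sqrt{k!}\,\|f_\sigma\|_0\max_{z\in\mathbb C^d,\ |z|_\infty\le M+1}|q(z)|.$$

*Proof.* For (i), use $\|f\|_0^2\le e^{M^2/2}\int f^2/\phi$ and differentiate the identity $\int p_\theta p_{\theta'}/\phi=e^{\theta\cdot\theta'}$. In one coordinate,
$$\partial_\theta^a\partial_{\theta'}^ae^{\theta\theta'}\big|_{\theta'=\theta}=e^{\theta^2}\sum_{i=0}^a\binom ai^2i!\,\theta^{2(a-i)}\le e^{M^2}a!\,(1+M)^{2a}.$$

For (ii), let $\tilde q(x)=\mathbb Eq(x+\mathrm iY)$ with $Y\sim N(0,I_d)$. For every $\theta$, this polynomial has the Hermite expansion $\sum_\alpha\partial^\alpha q(\theta)H_\alpha(x-\theta)/\alpha!$. Hence
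$$\int\tilde q\,p_\theta=q(\theta),\qquad \int\tilde q^{\,2}p_\theta\le k!\sum_\alpha\big(\partial^\alpha q(\theta)/\alpha!\big)^2 .$$
By Parseval's identity on the unit torus around $\theta\in\Theta$, the last sum is at most the square of the maximum in (ii). Integrate against $g_0$ and apply Cauchy–Schwarz to $\int q\,d\sigma=\int\tilde qf_\sigma$. ∎

### 4.2 Proofs of main results

*Proof of Theorem 2.1.* The upper bound in part 1 follows from Theorem 2.3, since $\eta$ is arbitrary. For the lower bound, take the largest $m$ with $J_m\le J$ and add $J-J_m$ interior points to $\mathcal N_{m,h}$. Then apply Theorem 2.2 and note that $J_{m+1}/J_m\to1$. Part 2 follows from Proposition 2.1. ∎

*Proof of Corollary 2.1.* Part 1 follows from Theorem 2.1, (1) and the Portmanteau theorem.

For part 2, let $\mathbb G_n$ be the empirical process. For mixture densities $f\ne f_0$ in the model, put $s_f=(f/f_0-1)/\chi(f,f_0)$, and let $S_n=\sup_f(\mathbb G_n(s_f))_+$. Write $a_f=\sqrt n\,\chi(f,f_0)$. Theorem 2.4 of Zhang and Volgushev (2025), whose hypotheses they verify for this model, gives $L_n=S_n^2/2+o_{\mathbb P}(1)$. Its proof shows that
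$$\ell_n(f)-\ell_n(f_0)=a_f\mathbb G_n(s_f)-a_f^2/2+o_{\mathbb P}(1)$$
uniformly over $\{f\ne f_0:\ell_n(f)\ge\ell_n(f_0)\}$. At a maximizer $f$, we obtain $S_n^2/2\le a_fS_n-a_f^2/2+o_{\mathbb P}(1)$, and this also holds if $f=f_0$. Thus $a_f-S_n=o_{\mathbb P}(1)$. ∎

*Proof of Proposition 2.1.* If the atoms are interior, the closure of $\mathcal C$ contains the linear span of the functions $(p_{\vartheta_j}-p_{\vartheta_1})/\sqrt{f_0}$ and $\partial_ip_{\vartheta_j}/\sqrt{f_0}$. Taking Fourier transforms of the numerators shows that this span has dimension $(d+1)J-1$. This proves the first claim.

For the second, we may assume that $J$ is large and that the atoms lie on the first axis. Write $\theta=(\theta_1,\theta')$. Let $\tau_1,\tau_2,\dots$ list the first coordinates of the atoms cyclically, and set $\pi_a(\theta_1)=\prod_{i\le a}(\theta_1-\tau_i)$. Newton's formula in $\theta_1$ and Taylor's formula in $\theta'$ give
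$$
p_\theta=\sum_{a\ge0}\sum_{\beta\in\mathbb N^{d-1}}\pi_a(\theta_1)(\theta')^\beta b_{a,\beta},\qquad \|b_{a,\beta}\|_0\le \frac{C^{a+|\beta|+1}}{\sqrt{a!\,\beta!}}.\tag{2}
$$
The bound, and the convergence of the remainders to zero, follow from Lemma 4.1(i). Indeed, a divided difference of order $a$ is an average of $a$th derivatives divided by $a!$.

Let $\sigma$ be admissible with $\|f_\sigma\|_0\le1$, and let $\sigma_+\ge0$ be its restriction to the complement of the atoms. Lemma 4.1(ii) gives
$$\int|\theta'|^2d\sigma_+\le C,\qquad\int\pi_J^2\,d\sigma_+\le C^JJ!.$$
Put $\kappa=(2-|\beta|)_+$. For $a\ge\kappa J$, we have on $\Theta$
$$|\pi_a(\theta_1)(\theta')^\beta|\le C^{a+|\beta|}|\pi_J(\theta_1)|^\kappa|\theta'|^{2-\kappa},$$
and the right side vanishes at the atoms. Integrate (2) against $\sigma$, using Cauchy–Schwarz when $\kappa=1$. The term $(a,\beta)$ then has norm at most
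$$C^{a+|\beta|+1}(J!)^{\kappa/2}/\sqrt{a!\,\beta!}.$$

These bounds sum to $O(1)$ over the terms with $\kappa=0$. Let $J'=J+\lceil AJ/\log J\rceil$, where $A$ is a large constant. Since $a!\ge(J!)^\kappa J^{a-\kappa J}$, they also sum to $O(1)$ over the terms with $\kappa\in\{1,2\}$ and $a\ge\kappa J'$. There remain $2J'+(d-1)J'$ terms, which lie in a fixed subspace of at most that dimension. Therefore $w(\mathcal C_1)\le\sqrt{(d+1)J'}+C$, and (1) completes the proof. ∎

### 4.3 Proof of Theorem 2.2

Let $\nu$ be the image under $\Phi$ of the uniform distribution on $[-1,1]^d$. Let $\nu_m$ be the image of the $d$-fold product of the normalized $m$-point Gauss–Legendre rule. It is supported on $\mathcal N_{m,h}$.

If $q$ has total degree at most $2m-1$, then $q\circ\Phi$ has degree at most $2m-1$ in each variable. Hence $\int q\,d\nu=\int q\,d\nu_m$. Taylor expansion at $\theta_*$, Lemma 4.1(i) and $\alpha!\ge|\alpha|!\,d^{-|\alpha|}$ give
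$$
\|f_\nu-f_{\nu_m}\|_0\le2\sum_{|\alpha|\ge2m}\frac{C^{|\alpha|+1}h^{|\alpha|}}{\sqrt{\alpha!}}\le\frac{C^mh^{2m}}{\sqrt{(2m)!}}.\tag{3}
$$

Fix $1\le k\le2m-1$. Let $q\ne0$ have degree at most $k$ and satisfy $\int q\,d\nu=0$. Write $q(\theta)=q_1((\theta-\theta_*)/h)$, and scale $q$ so that the absolute values of the coefficients of $q_1$ sum to one. Then $|q|\le1$ on the support of $\nu$.

The Jacobian of $\mathbf e$ is, up to sign, the Vandermonde determinant. So the image of the uniform distribution under $2^{-d}\mathbf e$ dominates a positive multiple of Lebesgue measure on some fixed cube. The orthonormal Legendre polynomials of degree at most $k$ on that cube have coefficients bounded by $C^k$. Expanding $q_1$ in them gives $\int q^2d\nu\ge C^{-k}$. Lemma 4.1(ii), applied with $\sigma=q\nu$, now yields
$$
\|f_{q\nu}\|_0\ge C^{-k}h^k/\sqrt{k!}.\tag{4}
$$
In particular, the functions $f_{q\nu}/\sqrt{f_0}$ span a space $\mathcal V$ of dimension $N=\binom{k+d}{d}-1$.

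The measure $(1+q)\nu-\nu_m$ is admissible. Let $v_0$ be the unit vector in the direction of $(f_\nu-f_{\nu_m})/\sqrt{f_0}$. By (3) and (4), for each unit vector $v\in\mathcal V$ there is $\lambda$ with
$$
v+\lambda v_0\in\mathcal C,\qquad0\le\lambda\le\epsilon:=C^mh^{2m-k}\sqrt{k!/(2m)!}.
$$
Consequently,
$$\sup_{v\in\mathcal V,\ \|v\|=1}Z(v)\le(1+\epsilon)\sqrt{\Lambda(g_0)}+\epsilon|Z(v_0)|.$$
The square of the left side is $\chi^2(N)$. Taking $L_2(\mathbb P)$ norms gives $\sqrt N\le(1+\epsilon)\sqrt{D(g_0)}+\epsilon$, and so
$$D(g_0)\ge(1-4\epsilon)N .$$

The choice $k=2m-1$ proves the second assertion. For the first, it suffices to consider large $m$. Take $k=2m-\lceil Am/\log m\rceil\ge m$. Then $k!/(2m)!\le e^{-Am}$, so $\epsilon\le e^{-m}$ if the constant $A$ is large enough. Finally, $N/J_m=2^d-O(1/\log m)$. ∎

### 4.4 Proof of Theorem 2.3

Fix $\eta$ and take $s,t,\varepsilon$ from Theorem 2.4. In this section, constants depend only on $\eta,d,M$. Write $H=L_2(\mathbb R^d)$.

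The function $\psi_0=\log(f_0/\phi)$ is convex and $M$-Lipschitz. For a constant $b\ge1$ chosen below, let $\psi(x)=\mathbb E\psi_0(x+bY)$ with $Y\sim N(0,I_d)$. This function is also convex and $M$-Lipschitz. Jensen's inequality and Gaussian integration by parts give
$$0\le\psi-\psi_0\le Mb\sqrt d,\qquad0\preceq\nabla^2\psi\preceq(M/b)I_d.$$
Define
$$V(x)=|x|^2/4+\psi(x)/2,\qquad k_\theta(x)=e^{\theta\cdot x-V(x)},$$
and write $k_\theta^\tau$ for the $\tau$th power of $k_\theta$.

Let $E$ be multiplication by $e^{(\psi-\psi_0)/2}$, a function with values in $[1,e^{Mb\sqrt d/2}]$. Then $p_\theta/\sqrt{f_0}=(2\pi)^{-d/4}e^{-|\theta|^2/2}Ek_\theta$. Every element of $\mathcal K:=E^{-1}\mathcal C_1$ therefore has the form
$$
v=\int k_\theta\,d\sigma(\theta),\qquad\|v\|\le1,\qquad\sigma\ge0\text{ off the atoms},\tag{5}
$$
where $\sigma$ is a finite signed measure on $\Theta$.

**Lemma 4.2.** *For a suitable $b=b(\eta,d,M)$, there are a constant $c_0>0$ and a contraction $W:H\to H^{\otimes3}$ with the following properties.*

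(i) *$Wk_\theta=c_0\,k_\theta^t\otimes k_\theta^t\otimes k_\theta^s$.*

(ii) *If $\Pi$ is an orthogonal projection of rank $r$, then $\|(\Pi\otimes1\otimes1)W\|_{HS}^2\le t^{-d}r$.*

(iii) *If $P$ is an orthogonal projection whose kernel has dimension $J$, there is a subspace $B$ with $\dim B\le(2^d+\eta)J$ and*
$$\operatorname{dist}(v,B)\le(2/\varepsilon)\|(P\otimes P\otimes1)Wv\|\qquad(v\in H).$$

*Proof.* Put $(t_1,t_2,t_3)=(t,t,s)$. For $x_1,x_2,x_3\in\mathbb R^d$, let
$$\bar x=\sum t_ix_i,\qquad\mathsf q=\sum t_i|x_i-\bar x|^2,\qquad\gamma=\tfrac12\Big(\sum t_i\psi(x_i)-\psi(\bar x)\Big).$$
Then $0\le\gamma\le M\mathsf q/(4b)$, and $\mathsf q$ is a positive definite form in $y=(x_2-x_1,x_3-x_1)$. Choose $c_0>0$ with $c_0^2\int e^{-\mathsf q/2}dy=1$, and define
$$W_0v=c_0\,v(\bar x)e^{-\mathsf q/4},\qquad Wv=c_0\,v(\bar x)e^{-\mathsf q/4-\gamma}.$$
The changes of variables to $(\bar x,y)$ and to $(x_1,y)$ both have Jacobian one. Hence $W_0$ is an isometry, $\|W\|\le1$, and $\|W-W_0\|\le C/b$. Fix $b$ so that $\|W-W_0\|\le\varepsilon/2$.

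Part (i) follows from $\mathsf q/4+\gamma=\sum t_iV(x_i)-V(\bar x)$.

For (ii), let $u\in H$ be a unit vector. After substituting $\bar x$ for $x_1$, the operator $v\mapsto\int u(x_1)(Wv)(x_1,\cdot,\cdot)\,dx_1$ has kernel $t^{-d}c_0u(x_1)e^{-\mathsf q/4-\gamma}$. Its squared Hilbert–Schmidt norm is at most
$$t^{-d}c_0^2\int u(x_1)^2e^{-\mathsf q/2}\,dx_1\,dy=t^{-d}.$$
Sum over an orthonormal basis of the range of $\Pi$.

For (iii), consider the functions
$$\kappa_{\tau,\theta}(x)=(\tau/2\pi)^{d/4}e^{\tau(\theta\cdot x-|x|^2/4-|\theta|^2/2)},\qquad\theta\in\mathbb R^d.$$
They have dense span and inner products $e^{\tau\theta\cdot\theta'}$. So $\kappa_{\tau,\theta}\mapsto e^{\tau z\cdot\theta}$ extends to a unitary map from the complexification of $H$ onto $\mathcal H_\tau$, the Bargmann transform. We have $W_0\kappa_{1,\theta}=\kappa_{t,\theta}\otimes\kappa_{t,\theta}\otimes\kappa_{s,\theta}$, because the two sides are positively proportional and have the same norm. These unitary maps thus identify $W_0$ with $\mu^*$.

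Put $G=(P\otimes P\otimes1)W$, and let $B$ be the spectral subspace of $G^*G$ for $[0,\varepsilon^2/4]$. The distance bound follows from this definition. On $B$, and hence on its complexification, $\|(P\otimes P\otimes1)W_0v\|\le\varepsilon\|v\|$. Theorem 2.4 bounds $\dim B$. ∎

The next lemma shows that, once the atoms are projected out, the remaining directions lie close to a subspace of dimension $o(J)$. The error is relative, so the bound remains useful arbitrarily near an atom. The commutator computation in its proof is familiar from the description of Hilbert schemes of points by commuting matrices (Nakajima, 1999).

**Lemma 4.3.** *Let $\tau\in\{t,s\}$ and $J\ge0$. Let $Q$ be the orthogonal projection onto the span of $k^\tau_{\vartheta_1},\dots,k^\tau_{\vartheta_J}$, and let $P=1-Q$. There are subspaces $\mathcal X_1\subset\mathcal X_2\subset\cdots$ of the range of $P$ such that, for $p\ge1$ and $|\theta|\le M$,*
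$$\dim\mathcal X_p\le Cp^d(J+1)^{d/(d+1)},\qquad\operatorname{dist}(Pk_\theta^\tau,\mathcal X_p)\le2^{-p}\|Pk_\theta^\tau\|.$$

*Proof.* On Schwartz functions, define $A_i=\tau^{-1}\partial_i+(\partial_iV)$. Then
$$A_ik^\tau_\theta=\theta_ik_\theta^\tau,\qquad A_iA_i^*-A_i^*A_i=2\tau^{-1}\partial_i^2V.$$
The range of $Q$ is invariant under $A_i$, so $\|QA_i^*Q\|_{HS}=\|A_iQ\|_{HS}$. It follows that
$$\|PA_i^*Q\|_{HS}^2=\|A_i^*Q\|_{HS}^2-\|A_iQ\|_{HS}^2=2\tau^{-1}\operatorname{tr}\big(Q(\partial_i^2V)Q\big)\le CJ.$$
Thus $\Sigma=\sum_i(PA_i^*Q)(PA_i^*Q)^*$ is a positive operator with trace at most $CJ$.

Let $\mathcal D$ be the space of Schwartz functions in the range of $P$, and put $Lu=(PA_iu)_{i\le d}$. Integration by parts, together with $|\nabla V|^2\ge|x|^2/8-C$ and $\Delta V\le C$, gives for $u\in\mathcal D$
$$
\|Lu\|^2=\sum_i\|A_iu\|^2-\langle u,\Sigma u\rangle\ge\tfrac18\langle u,(-\Delta+|x|^2)u\rangle-C\|u\|^2-\langle u,\Sigma u\rangle .
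$$

Set $\lambda=4M^2(J+1)^{1/(d+1)}$. Let $\mathcal D_0\subset\mathcal D$ consist of the functions orthogonal to all Hermite functions of degree at most $C'\lambda$ and to all eigenvectors of $\Sigma$ with eigenvalue above $\lambda$. For a large constant $C'$, we have $\|Lu\|^2\ge\lambda\|u\|^2$ on $\mathcal D_0$. The codimension of $\mathcal D_0$ in $\mathcal D$ is at most
$$C(\lambda^d+J/\lambda)\le C(J+1)^{d/(d+1)}.$$

Extend the inverse of $L|_{\mathcal D_0}$ by continuity, and then by zero on the orthogonal complement. This gives an operator $R$ from $H^d$ to the range of $P$ with $\|R\|\le\lambda^{-1/2}$. Since $1-RL$ vanishes on $\mathcal D_0$, the space $\mathcal X_1=(1-RL)\mathcal D$ has dimension at most the codimension above.

Put $R_\theta u=R(\theta_1u,\dots,\theta_du)$, so that $\|R_\theta\|\le1/2$ for $|\theta|\le M$. Let $\mathcal X_p$ be the span of all $R_\theta^a\mathcal X_1$ with $0\le a<p$ and $\theta\in\mathbb R^d$. Each $R_\theta^a$ is a homogeneous polynomial of degree $a$ in $\theta$, so $\dim\mathcal X_p\le p^d\dim\mathcal X_1$.

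For $u=Pk_\theta^\tau$, invariance of the range of $Q$ gives $Lu=(\theta_iu)_i$. Hence $(1-R_\theta)u\in\mathcal X_1$, and
$$u-R_\theta^pu=\sum_{a<p}R_\theta^a(1-R_\theta)u\in\mathcal X_p.$$
This proves the distance bound. ∎

*Proof of Theorem 2.3.* Take $P$ and $\mathcal X_p$ from Lemma 4.3 with $\tau=t$. Let $\mathcal X_p'$ be the spaces from the same lemma with $\tau=s$ and no atoms. Write $r=(J+1)^{d/(d+1)}$, $u_\theta=Pk_\theta^t$ and $G=(P\otimes P\otimes1)W$.

Take $B$ from Lemma 4.2(iii). Then $\|(1-P_{EB})Ev\|\le C\|Gv\|$ for all $v\in H$. By linearity, the same comparison holds for increments. The Sudakov–Fernique inequality therefore gives
$$
w(\mathcal C_1)\le\sqrt{\dim B}+w\big((1-P_{EB})E\mathcal K\big)\le\sqrt{(2^d+\eta)J}+Cw(G\mathcal K).\tag{6}
$$

It remains to bound $w(G\mathcal K)$, and this is where positivity enters. Let $v$ be as in (5). Since $u_\theta=0$ at the atoms,
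$$Gv=c_0\int u_\theta\otimes u_\theta\otimes k_\theta^s\,d\sigma_+(\theta),\qquad\sigma_+\ge0.$$
The bound $|V(x)-V(0)-|x|^2/4|\le M|x|/2$ implies $\langle k_\theta^s,k_0^s\rangle\ge C^{-1}\|k_\theta^s\|\|k_0^s\|$. Lemma 4.3 implies $\|P_{\mathcal X_1}u_\theta\|^2\ge\frac34\|u_\theta\|^2$.

Let $(\xi_i)$ be an orthonormal basis of $\mathcal X_1$. Pair $Gv$ with $\sum_i\xi_i\otimes\xi_i\otimes k_0^s/\|k_0^s\|$, whose norm is at most $C\sqrt r$. Since $\|Gv\|\le1$, we obtain
$$
\int\|u_\theta\|^2\|k_\theta^s\|\,d\sigma_+(\theta)\le C\sqrt r.\tag{7}
$$

Let $\Pi_p$ project onto $\mathcal X_p\otimes\mathcal X_p\otimes\mathcal X_p'$. Its rank is at most $Cr^2p^{3d}$. Lemma 4.3 with (7), and Lemma 4.2(ii), give respectively
$$\sup_{v\in\mathcal K}\|(1-\Pi_p)Gv\|\le C2^{-p}\sqrt r,\qquad\|\Pi_pG\|_{HS}^2\le Crp^d .$$
Take $p_0=\lceil2\log_2(J+1)\rceil$ and write $Gv=\Pi_{p_0}Gv+\sum_{p\ge p_0}(\Pi_{p+1}-\Pi_p)Gv$. Then
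$$
w(G\mathcal K)\le C\sqrt{rp_0^d}+C\sum_{p\ge p_0}r^{3/2}p^{3d/2}2^{-p}\le C\sqrt{rp_0^d}.
$$
Together with (6) and (1), this proves the theorem. ∎

### 4.5 Proof of Theorem 2.4

We first prove a bound whose error is a small fraction of the ambient dimension. We then apply it to many translates of $U$ at once, which makes the error a small fraction of $J$.

Let $\mathcal P_K$ be the space of polynomials of degree less than $K$ in each variable. On $\mathcal H_\tau$, define the Weyl translations
$$T_cF(z)=F(z+c)\,e^{-\tau z\cdot\bar c-\tau|c|^2/2},\qquad c\in\mathbb C^d.$$
They are unitary, $T_c^{-1}=T_{-c}$, and $T_c\mu=\mu(T_c\otimes T_c\otimes T_c)$. On $\mathcal H_1$ they satisfy the orthogonality relation (Folland, 1989, Chapter 1)
$$
\int_{\mathbb C^d}|\langle T_cF,F'\rangle|^2dc=\pi^d\|F\|^2\|F'\|^2.\tag{8}
$$
For fixed $F\in\mathcal H_\tau$ and $a\in(0,1)$, we also have
$$
\sup\{\operatorname{dist}(T_cF,\mathcal P_K):\tau|c|_\infty^2\le aK\}\to0\qquad(K\to\infty).\tag{9}
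$$
To see this, we may take $F$ to be a polynomial. The identity $z_i\partial_iT_cF=T_c[(z_i-c_i)(\partial_i-\tau\bar c_i)F]$ gives $\|(z_i\partial_i-\tau|c_i|^2)T_cF\|=O(\sqrt K)$. Since monomials are orthogonal, the part of $T_cF$ of degree at least $K$ in $z_i$ has norm $O(K^{-1/2})$.

The next lemma is a stable form of the leading-monomial count in Section 2.2. The use of leading terms to bound dimensions of products of subspaces is classical; see Kaveh and Khovanskii (2012).

**Lemma 4.4.** *Let $s\in(0,1/2)$, $t=(1-s)/2$ and $\zeta\in(0,1)$. There are $C_*$ and $K_0$, depending only on $d,s,\zeta$, with the following property. For $K\ge K_0$ and any subspace $U\subset\mathcal P_K\subset\mathcal H_t$, there exist an integer $N_1\ge2^d\dim U-\zeta K^d$, elements $u_i\in U$ and $m_i\in\mathcal P_{\lceil13sK\rceil}\subset\mathcal H_s$, and an operator $S:\mathcal H_1\to\mathbb C^{N_1}$ such that*
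$$\|S\|\le C_*,\qquad\|u_i\|^2\|m_i\|\le C_*,\qquad|S(u_i^2m_i)-\mathbf 1_i|\le\zeta\quad(i\le N_1).$$
*Here $\mathbf 1_i$ is the $i$th coordinate vector.*

*Proof.* Constants $C$ depend only on $d,s,\zeta$. Constants that also depend on the small parameter $\delta$ introduced in Step 2 are written $C_\delta$.

*Step 1: Taylor coefficients on a lattice.* Let $\ell=\sqrt{4\pi/s}$ and $\Gamma=\ell(\mathbb Z+\mathrm i\mathbb Z)^d$. Write $F[c,j]$ for the coefficient of $z^j$ in $T_cF$. Let $F\in\mathcal H_\tau$ with $\tau\in\{t,s,1\}$, and let $a\ge1$. Cauchy's estimate and the mean value inequality give
$$
\sum_ja^{|j|}|F[c,j]|^2\le C(a)\int_{|z-c|_\infty\le3\sqrt a}|F|^2e^{-\tau|z|^2}dz.\tag{10}
$$
These polydiscs have bounded overlap as $c$ runs over $\Gamma$. So the sum of (10) over $\Gamma$ is at most $C(a)\|F\|^2$.

Conversely, splitting $\mathbb C^d$ into lattice cells and using Cauchy–Schwarz gives, for $u\in\mathcal H_t$,
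$$\|u\|^2\le\sum_{c\in\Gamma}\max_{|z|_\infty\le\ell}|T_cu(z)|^2\le2^d\sum_{c\in\Gamma}\sum_j(2\ell^2)^{|j|}|u[c,j]|^2 .$$
By (10) with $a=4\ell^2$, the terms with $|j|\ge k$ contribute at most $C2^{-k}\|u\|^2$. We can therefore fix $k=k(d,s)$ so that
$$
\|u\|^2\le C\sum_{c\in\Gamma}\sum_{|j|<k}|u[c,j]|^2.\tag{11}
$$

Let $\Gamma_K=\{c\in\Gamma:|c|_\infty^2\le12K\}$, a set of at most $CK^d$ points. Recall that $t>1/4$. For large $K$, $c\notin\Gamma_K$ and $a=1$, the polydisc in (10) lies in $\{t|z|_\infty^2\ge2K\}$. Monomials are orthogonal on this set. A normalized monomial in $\mathcal P_K$ has squared norm at most $d\,\mathbb P(\mathrm{Gamma}(K,1)\ge2K)\le d/K$ there. Hence
$$
\sum_{c\in\Gamma\setminus\Gamma_K}\sum_j|u[c,j]|^2\le C\|u\|^2/K\qquad(u\in\mathcal P_K).\tag{12}
$$

*Step 2: Weights that suppress cross terms.* Let $\mathcal I=\{j\in\mathbb N^d:|j|\le2k+d\}$ and $k'=4k+3d$. Define
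$$\omega(l)=(k'^2+2)|l|-\sum_il_i^2 .$$
If $|l|<|l'|\le k'$, then $\omega(l')\ge\omega(l)+2$. In particular, $\omega\ge0$ in this range. Moreover,
$$
\omega(j+j'+e)-\tfrac12\omega(2j+e)-\tfrac12\omega(2j'+e)=\sum_i(j_i-j_i')^2.\tag{13}
$$
For $e\in\{0,1\}^d$ and $\delta\in(0,1)$, define $\mathcal J_e:\mathcal H_t\to\ell_2(\Gamma\times\mathcal I)$ by
$$(\mathcal J_eu)(c,j)=\delta^{\omega(2j+e)/2}u[c,j].$$
By (11), $\|u\|\le C\delta^{-\omega_*/2}\|\mathcal J_eu\|$, where $\omega_*=\max_{|j|<k}\omega(2j+e)$. Together with (10), this gives
$$
\|u\|\le C_\delta\|\mathcal J_eu\|,\qquad|(\mathcal J_eu)(c,j)|\le C\delta\|\mathcal J_eu\|\quad\text{for }j\in\mathcal I,\ |j|\ge k.\tag{14}
$$

*Step 3: Local leading terms.* The space $\mathcal J_eU$ has dimension $\dim U$. Let $\rho_{c,e}:\mathcal J_eU\to\mathbb C^{\mathcal I}$ be restriction to the coordinates at $c$. It is a contraction. Applying (12) and (14) to an orthonormal basis of $\mathcal J_eU$ gives
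$$\sum_{c\in\Gamma_K}\|\rho_{c,e}\|_{HS}^2\ge\dim U-C_\delta K^{d-1}.$$

Let $Y_{c,e}\subset\mathbb C^{\mathcal I}$ be spanned by the left singular vectors of $\rho_{c,e}$ with singular value at least $\kappa$. Then $\dim Y_{c,e}\ge\|\rho_{c,e}\|_{HS}^2-\kappa^2|\mathcal I|$. Fix $\kappa>0$, independently of $\delta$ and $K$, so that $2^d\kappa^2|\mathcal I||\Gamma_K|\le\zeta K^d/2$. For $K$ large in terms of $\delta$,
$$N_1:=\sum_e\sum_{c\in\Gamma_K}\dim Y_{c,e}\ge2^d\dim U-\zeta K^d.$$

Take a basis matrix of $Y_{c,e}$. Choose a set $\mathcal A_{c,e}\subset\mathcal I$ of $\dim Y_{c,e}$ rows whose minor has the largest modulus. By Cramer's rule, for each $\beta\in\mathcal A_{c,e}$ there is a vector in $Y_{c,e}$ that equals one at $\beta$, vanishes on the rest of $\mathcal A_{c,e}$, and has all entries of modulus at most one. Lifting it through $\rho_{c,e}$ gives $u=u_{c,e,\beta}\in U$ such that $y=\mathcal J_eu$ satisfies
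$$
\|y\|\le|\mathcal I|^{1/2}/\kappa\le C,\qquad y(c,\beta')=\mathbf 1_{\{\beta'=\beta\}}\quad(\beta'\in\mathcal A_{c,e}).\tag{15}
$$
For small $\delta$, (14) and (15) force $|\beta|<k$. Thus $2\beta+e\in\mathcal I$.

*Step 4: Multipliers.* Let $\varsigma$ be the Weierstrass sigma function of $\ell(\mathbb Z+\mathrm i\mathbb Z)$. It has simple zeros exactly at the lattice points, $\varsigma'(0)=1$, and $|\varsigma(z)|\le Ce^{\pi|z|^2/(2\ell^2)}$ (Zhu, 2012, Chapter 1). By the choice of $\ell$,
$$m_e(z)=\prod_{i=1}^d\frac{\varsigma(z_i)^{1+e_i}}{z_i}$$
belongs to $\mathcal H_s$. For $m=T_{-c}m_e$ and $c'\in\Gamma$, the orders of vanishing and (10) give
$$
m[c',e']=0\text{ unless }e'\ge e\text{ coordinatewise},\qquad m[c',e]=\mathbf 1_{\{c'=c\}},\qquad|m[c',e']|\le C.\tag{16}
$$

Let $u=u_{c,e,\beta}$ and $y=\mathcal J_eu$. Since translations respect products, for $l\in\mathcal I$ we have
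$$
\delta^{\omega(l)}(u^2m)[c',l]=\sum_{j+j'+e'=l}\delta^{\omega(l)-\omega(2j+e)/2-\omega(2j'+e)/2}\,y(c',j)\,y(c',j')\,m[c',e'].
$$
By (16), only terms with $e'\ge e$ contribute. By (13) and the monotonicity of $\omega$ in $|l|$, the exponent is zero when $j=j'$ and $e'=e$, and is at least one otherwise. The right side therefore equals
$$
\mathbf 1_{\{c'=c\}}\sum_{j:\,2j+e=l}y(c,j)^2+O\Big(\delta\sum_{j\in\mathcal I}|y(c',j)|^2\Big).\tag{17}
$$

Index the coordinates of $\mathbb C^{N_1}$ by the triples $(c,e,\beta)$, and define
$$(SF)_{c,e,\beta}=\delta^{\omega(2\beta+e)}F[c,2\beta+e].$$
Distinct triples give distinct pairs $(c,2\beta+e)$, so $\|S\|\le C$ by (10). By (15), the first term of (17) contributes exactly the coordinate vector $\mathbf 1_{c,e,\beta}$ to $S(u^2m)$. The error has $\ell_1$ norm at most $C\delta\|y\|^2\le C\delta$. Fix $\delta$ so that this is at most $\zeta/2$.

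Finally, replace $m$ by its projection onto $\mathcal P_{\lceil13sK\rceil}$. We have $s|c|_\infty^2\le12sK$ and $\|u\|\le C_\delta$. By (9), the replacement changes $S(u^2m)$ by $o(1)$, uniformly over $U$ and all triples. This proves the lemma. ∎

*Proof of Theorem 2.4.* Define $\rho\in(0,1/7)$ by $2^d/(1-7\rho)=2^d+\eta$. Choose $s$ and $\zeta$ small, take $C_*$ from Lemma 4.4, and then choose $\varepsilon$ small, so that
$$
(2+13s)^d-2^d+\zeta+2^{d+2}\zeta^2+5\cdot2^{d/2}C_*^2\varepsilon\le\rho^2.\tag{18}
$$
It suffices to treat $B$ of finite dimension $N\ge1$. Let $b_1,\dots,b_N$ be an orthonormal basis. Below, $U$ and $B$ are fixed, $K\to\infty$, and $K'=2K+\lceil13sK\rceil$. We construct two subspaces of $\mathcal P_{K'}$ that intersect trivially.

*Translates of $B$.* Let $r=\lfloor\rho K^d/N\rfloor$ and $N_2=rN$. Draw $c_1,\dots,c_r$ independently and uniformly from $\{|c|_\infty^2\le K\}$, a set of volume $(\pi K)^d$. Let $\mathsf V:\mathbb C^{N_2}\to\mathcal H_1$ have the columns $T_{c_a}b_i$.

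Columns with the same $a$ are orthonormal. By (8), two columns with different $a$ have expected squared inner product at most $K^{-d}$. We can therefore fix the $c_a$ so that
$$\|\mathsf V^*\mathsf V-1\|_{HS}^2\le N_2^2/K^d\le\rho N_2 .$$
At most $(16/7)^2\rho N_2\le6\rho N_2$ singular values of $\mathsf V$ are then below $3/4$. Put $\tilde{\mathsf V}=P_{\mathcal P_{K'}}\mathsf V$. By (9), $\|\mathsf V-\tilde{\mathsf V}\|_{HS}^2=o(N_2)$. Hence there is a subspace $\mathcal E_2\subset\mathbb C^{N_2}$ with
$$
\dim\mathcal E_2\ge(1-6\rho-o(1))N_2,\qquad\|\tilde{\mathsf V}y\|\ge|y|/2\quad(y\in\mathcal E_2).\tag{19}
$$

*Products.* The space $U'=\mathcal P_K\cap\bigcap_aT_{c_a}U$ has dimension at least $K^d-rJ$. Apply Lemma 4.4 to it. After discarding indices if necessary,
$$
\big(2^d(1-\rho J/N)-\zeta\big)K^d\le N_1\le2^dK^d.\tag{20}
$$
Let $\mathsf X$ have the columns $u_i\otimes u_i\otimes m_i$, and put $\mathsf F=\mu\mathsf X$. The range of $\mathsf F$ lies in $\mathcal P_{K'}$, and
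$$\|\mathsf X\|_{HS}\le C_*\sqrt{N_1},\qquad\|S\mathsf F-1\|_{HS}^2\le\zeta^2N_1.$$

We have $U'\subset T_{c_a}U$ for every $a$, and translations commute with multiplication. The hypothesis on $B$ therefore gives
$$\|(P_{U'}\otimes P_{U'}\otimes1)\mu^*\mathsf V\|_{HS}\le\varepsilon\sqrt{N_2}.$$
The projection $P_{U'}\otimes P_{U'}\otimes1$ fixes the columns of $\mathsf X$. So the singular values of $\mathsf V^*\mathsf F$ sum to at most $\varepsilon C_*\sqrt{N_1N_2}$.

Let $\mathcal E_1\subset\mathbb C^{N_1}$ be the orthogonal complement of two families: the right singular vectors of $S\mathsf F-1$ with singular value above $1/2$, and those of $\mathsf V^*\mathsf F$ with singular value above $1/(5C_*)$. Then
$$
\dim\mathcal E_1\ge(1-4\zeta^2)N_1-5C_*^2\varepsilon\sqrt{N_1N_2},\tag{21}
$$
and every $x\in\mathcal E_1$ satisfies
$$\|\mathsf Fx\|\ge\frac{|x|}{2C_*},\qquad|\mathsf V^*\mathsf Fx|\le\frac{|x|}{5C_*}.$$

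*Counting dimensions.* Suppose that $F=\mathsf Fx=\tilde{\mathsf V}y$ with $x\in\mathcal E_1$ and $y\in\mathcal E_2$. Then
$$\|F\|^2=\langle\mathsf V^*\mathsf Fx,y\rangle\le\frac{|x||y|}{5C_*}\le\frac45\|F\|^2,$$
so $F=0$, and hence $x=0$ and $y=0$. It follows that $\dim\mathcal E_1+\dim\mathcal E_2\le(K')^d$.

Insert (19)–(21), divide by $K^d$, and let $K\to\infty$. By (18),
$$\rho-7\rho^2\le2^d\rho J/N.$$
Thus $N\le2^dJ/(1-7\rho)=(2^d+\eta)J$. ∎
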